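# Rigidity of the Number of Spin Components in the Ground State of the Large N Infinite Range Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state of the large $N$ infinite range spin glass is studied for $n$ sites with real Gaussian couplings. The spins are known to span a space of dimension $k=(1+o(1))k_*$, where $k_*=\frac52(4n/15\pi)^{2/5}$. It is proved that $k$ is rigid: for every $\epsilon>0$ it lies within $n^\epsilon$ of its mean, outside an event whose probability is smaller than any power of $n$. The mean is shown to be $k_*+O(n^{1/5+\epsilon})$. With the same probability, the gap above the zero modes is at most $n^{-4/5+\epsilon}$. The proof writes $k$ as the number of negative eigenvalues of one effective matrix and derives a loop equation for that matrix down to the level spacing.

## I. Introduction

In a frustrated magnet the ground state depends on how many components the spins have. Take $n$ sites, a vector $\phi_i\in\mathbb R^N$ of length $\sqrt N$ on each, and the energy $\sum_{ij}H_{ij}\,\phi_i\cdot\phi_j$. Throughout, $H$ is drawn from the Gaussian orthogonal ensemble (GOE), with density proportional to $e^{-n\operatorname{tr}H^2/4}$. Once $N\ge n$, the matrix $X_{ij}=\phi_i\cdot\phi_j/N$ of a ground state solves

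$$\min\{\operatorname{tr}HX:\ X\ge0,\ X_{ii}=1\}.\tag{1}$$

The minimum is concave in $H$, hence differentiable almost everywhere, so $X$ is almost surely unique. Its rank $k$ is the number of spin components in use. The Lagrange multipliers form the unique diagonal matrix $\lambda$ with $H+\lambda\ge0$ and $(H+\lambda)X=0$.

Counting parameters gives $k(k+1)/2\le n$ [1,2]. Hastings [1] predicted from a heuristic supersymmetric calculation that $k$ is of order $n^{2/5}$, and that $H+\lambda$ has a gap of order $n^{-2/5}$ above its kernel. Aspelmeier and Moore [3] confirmed the first prediction numerically, but saw no gap. The leading order of the energy was found by Montanari and Sen [4], and a polynomial lower bound on the rank for random graphs by Bhardwaj and Narayanan [5].

The closest earlier work is that of Esfandiari and Hajiaghayi [6, Theorem 3.1]. They treat a class of orthogonally invariant ensembles, and for the GOE they prove that, in probability,

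$$k=(1+o(1))k_*,\qquad k_*=\frac5{2\zeta},\qquad \zeta=\Big(\frac{15\pi}{4n}\Big)^{2/5}.\tag{2}$$

This leaves open how much $k$ varies from sample to sample. If levels were occupied independently, one might expect variations of order $\sqrt k\approx n^{1/5}$. Our central result is that the fluctuation exponent is zero.

**Theorem.** *Let $H$ be GOE and let $\epsilon,D>0$. For all sufficiently large $n$:*

*(a) $\mathbb P(|k-\mathbb Ek|>n^\epsilon)\le n^{-D}$.*

*(b) $|\mathbb Ek-k_*|\le n^{1/5+\epsilon}$.*

*(c) With probability at least $1-n^{-D}$, the matrix $H+\lambda$ has an eigenvalue in $(0,n^{-4/5+\epsilon}]$.*

The $N$ component system attains the value (1) exactly when $N\ge k$. So (a) confines the onset of the large $N$ regime to a deterministic window of width $n^{o(1)}$. Part (c) rules out the gap predicted in [1].

Several ingredients are borrowed. The division into a lower and an upper sector goes back to [1]. The place where we cut the spectrum, and the leading approximation to $X$ and $\lambda$, are those of [6]. Lemma 1 is due to Huang and Tropp [7]. The treatment of the loop equation by high moments follows Bourgade, Mody and Pain [8] and Lee and Schnelli [9]. What we add is control of the exact solution, and of its response to the couplings, that is fine enough to resolve the level spacing.

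Section II reduces the problem to the lower sector, and section III gives the tool for averaging over eigenvectors. Section IV constructs the ground state and proves (b). Section V treats level repulsion and proves (c). Section VI proves (a), and section VII concludes. Two calculations are placed in appendices.

We end with notation. Fix a small $\kappa>0$ and put

$$\theta=n^{-1/5},\qquad M=n^\kappa,\qquad \sigma=M^2\theta^2,\qquad L=\lceil M^3\theta^{-2}\rceil.\tag{3}$$

The occupied levels fill an interval of length of order $\theta^2$, and their spacing is of order $\theta^4$.

An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $x\prec\xi$, or $x=O_\prec(\xi)$, if $|x|\le n^\epsilon\xi$ is overwhelming for every $\epsilon>0$. We write $x\prec_M\xi$, or $x=O_M(\xi)$, if $x\prec M^K\xi$ with $K$ independent of $\kappa$. We take $\kappa$ so small that $M^K\sqrt\theta\le1/M$ for each of the finitely many $K$ that occur.

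A function is *tame* if its size and Lipschitz constant are bounded by a power of $n$. For tame quantities these bounds pass to expectations. The operator norm is $\|\cdot\|$, and the Euclidean or Frobenius norm is $\|\cdot\|_2$. The standard orthonormal basis of symmetric matrices is $E_{ab}$, and $Z=Z_+-Z_-$ with $Z_\pm\ge0$. Indices $i,j$ label sites, and $a,b,c$ label eigenvectors of $H$.

## II. Large N and Self-consistency

Write $H+2=OqO^T$, where $q$ is diagonal and increasing and $O$ is an independent Haar element of $SO(n)$. Let $\gamma_a\asymp(a/n)^{2/3}$ be the $a/n$ quantile of the density $\sqrt{x(4-x)}/2\pi$. Call $q$ *admissible* if

$$|q_a-\gamma_a|\le Mn^{-2/3}\min(a,n+1-a)^{-1/3}\quad\text{for all }a.\tag{4}$$

This event is overwhelming [10, Theorem 2.2]. Except in section V, we fix an admissible $q$ and average over $O$. All bounds are uniform in $q$.

The lower sector consists of the indices $a\le L$, and $q=q_<\oplus q_>$. Let $J$ be the first $L$ columns of the identity, and let $G_0=0\oplus q_>^{-1}$. By (4),

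$$\|G_0\|\lesssim\sigma^{-1},\qquad \operatorname{tr}G_0=n(1+O(M\theta)),\qquad \operatorname{tr}G_0^2\lesssim n\sigma^{-1/2}\le n/\theta.\tag{5}$$

Let $o_i$ be the rows of $O$. Functions of the site carry the inner product $\langle x,y\rangle=n^{-1}\sum x_iy_i$, with norm $|x|$. Define

$$\hat x=\sum_ix_io_io_i^T,\qquad (\operatorname{dg}F)_i=n\,o_i^TFo_i,\qquad \|F\|_r=\sqrt n\max_i\|F^To_i\|_2.$$

Then $\langle x,\operatorname{dg}F\rangle=\operatorname{tr}\hat xF$ and $\|\hat xF\|_2\le|x|\,\|F\|_r$. For deterministic $F$ we have $\|F\|_r\prec\|F\|_2$, because $o_i$ is uniform on the sphere. We abbreviate $F_{ij}=o_i^TFo_j$. A superscript $\circ$ removes the mean of a vector or the trace part of a matrix.

A *state* is a triple $(d,t,C)$. Here $d$ is a function of the site with mean zero, $t$ is a number, and $C\ge0$ is an $L\times L$ matrix of trace one. Put $\lambda_i=2+t+d_i$, so that $H+\lambda$ becomes $S=q+\hat d+t$ in the eigenbasis of $H$.

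Let $G$ be the inverse of the upper block of $S$, extended by zero. To keep $G$ tame, we first raise any eigenvalue of this block that is below $1/n$ to $1/n$. This has no effect on the overwhelming events used below. Set

$$\begin{gathered}U=-G\hat dJ,\qquad \Phi=J+U,\qquad Y=\Phi C\Phi^T,\\ \Sigma=\Phi^TS\Phi=q_<+t+J^T\hat dJ-J^T\hat dG\hat dJ,\qquad Z=\Sigma-C.\end{gathered}\tag{6}$$

Thus $\Sigma$ is a Schur complement and $S\Phi=J\Sigma$. The self-consistency equations are

$$\operatorname{dg}^\circ Y=0,\qquad C=Z_-.\tag{7}$$

If they hold, then $\Sigma=Z_+$, so $S\ge0$ and $SY=0$. Hence $X=nOYO^T/\operatorname{tr}Y$ is the ground state, and **$k$ is the number of negative eigenvalues of $Z$.**

We will use the operators

$$\mathcal BE=\operatorname{dg}^\circ(\Phi E\Phi^T),\qquad \mathcal B_0E=\operatorname{dg}^\circ(JEJ^T),\qquad \mathcal Kx=\operatorname{dg}^\circ(G\hat xY),$$

defined for symmetric $E$ and for $x$ of mean zero.

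A dot denotes a first variation, with $\dot O=OA$ and $A$ antisymmetric. We have

$$\begin{gathered}(\operatorname{dg}F)^\cdot=\operatorname{dg}(\dot F+AF-FA),\qquad \dot S=\widehat{\dot d}+\dot t+\Psi,\qquad \Psi=\dot q+\hat dA-A\hat d,\\ \dot G=-G\dot SG,\qquad \dot\Phi=-G\dot S\Phi,\qquad \dot\Sigma=\Phi^T\dot S\Phi.\end{gathered}\tag{8}$$

## III. Averaging over the Eigenvectors

Let $A^{bc}=e_be_c^T-e_ce_b^T$. For a matrix valued function $F(O)$, take the variation in the direction $A=n^{-1/2}\sum_{b<c}g_{bc}A^{bc}$, with independent standard Gaussians $g_{bc}$. Put

$$v(F)^2=\max\big(\|\mathbb E_g\dot F\dot F^T\|,\ \|\mathbb E_g\dot F^T\dot F\|\big).$$

**Lemma 1** [7]. *Let $F$ be tame and of polynomial dimension. If $v(F)\prec\xi$ for a deterministic $\xi\ge n^{-O(1)}$, then $\|F-\mathbb EF\|\prec\xi$.*

*Proof.* By dilation assume that $F$ is symmetric. Let $f$ be the difference of two independent copies, so that $\mathbb Ef^p=0$ for odd $p$. The Poincaré inequality on $SO(n)$ reads $\operatorname{Var}\varphi\lesssim\mathbb E\dot\varphi^2$ [11, §4.4]. Applied to the entries of $f^p$, it gives $\mathbb E\operatorname{tr}f^{2p}\lesssim p^2\,\mathbb E\operatorname{tr}(\dot f^2f^{2p-2})$. Now use the inequalities of Hölder, Jensen and Markov with $p$ large. ∎

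Call a state, regarded as a function of $O$, *regular* if it is tame and has three further properties.

1. A signed permutation of the rows of $O$ permutes $d$ and fixes $t$ and $C$. Sign changes of the columns fix $d$ and $t$ and conjugate $C$. Only operations of determinant one are meant.
2. $|t|+\|C\|\prec\theta^2$.
3. $|\dot d|+\|\dot C\|_2+|\dot t|/\theta$ is $O_\prec(\theta\|A\|_2)$ simultaneously for all $A$, and is $O_\prec(\theta^2)$ when $A=A^{bc}$.

Convex combinations of regular states are regular.

A *perturbed* state is obtained from a regular one by replacing $d$ with $d+u\theta x$. Here $|u|\le1$ and $x=\mathcal B_0E$, where $E$ is deterministic and traceless with $\|E\|_2\le1$. Note that $|\dot x|\prec\|A\|_2$ and $\mathbb E\hat x=\frac{2n}{n+2}JEJ^T$. The symmetries of the rows and of the upper columns survive the perturbation.

To compute $v$, let $\Gamma$ have independent Gaussian entries of variance $1/n$. Let $\Xi=\Gamma+\hat g$, with $g$ an independent standard Gaussian vector. For regular and perturbed states we will have $\max|d_i|\prec\theta$. Then, up to factors $O_\prec(1)$, the covariances of $A$, $\Psi$ and $\dot S$ are bounded by those of $\Gamma$, $\theta\Gamma$ and $\theta\Xi$.

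Since $v$ is subadditive and increases with the covariance, we may make these replacements term by term. For fixed matrices,

$$\mathbb E\|F_1^T\Xi F_2\|_2^2+\mathbb E|\operatorname{dg}(F_1\Gamma F_2^T)|^2\lesssim n^{-1}\|F_1\|_r^2\|F_2\|_2^2,\tag{9}$$

and the same bound holds with $F_1$ and $F_2$ exchanged on the right.

In particular, suppose that $\|\dot F\|_2\prec\xi\|A\|_2$, or that $F=\hat d$ and $\xi=\theta$. For deterministic $F_1,F_2$, Lemma 1 gives

$$\|F_1^T(F-\mathbb EF)F_2\|\prec\xi n^{-1/2}\big(\|F_1\|_2\|F_2\|+\|F_1\|\|F_2\|_2\big).\tag{10}$$

## IV. Ground State for the Infinite Range Model

### A. Upper Sector

The following estimates are proved in appendix A.

**Lemma 2.** *For a regular or perturbed state:*

*(a) The quantities $\max|d_i|$, $\|G_0^{1/2}\hat dJ\|$, $\|G_0^{1/2}\hat de_b\|$ and $\|q_>^{1/2}U\|$ are $O_\prec(\theta)$. Also $\|G_0^{1/2}\hat dG_0^{1/2}\|\prec1/M$, so $G=(1+O_\prec(1/M))G_0$ as quadratic forms. For a regular state, $\|J^T\hat dJ\|+\|J^T\hat de_b\|\prec\theta^2$, and this uses only the hypotheses on $d$.*

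*(b) $\|U\|\prec\sqrt\theta$, $\|Y\|_r\prec\theta$ and $G_{ii}=1+O_M(\theta)$.*

*(c) $\|\mathcal B_0\|\prec1$. Simultaneously for all $\|E\|_2\le1$,*
$$\mathcal BE=\mathcal B_0E-2(\operatorname{tr}E)\,d+O_M(\sqrt\theta),\qquad (\mathcal B_0^*\mathcal B_0E^\circ)^\circ=2E^\circ+O_M(\sqrt\theta).$$

*(d) $\|\mathcal K-1\|\prec1/M$.*

By (c), both $|\mathcal B(I/L)|$ and $|\mathcal B_0(I/L)|$ are $O_\prec(\theta)$.

### B. Lower Sector

**Lemma 3.** *There is a regular state that solves (7) with overwhelming probability.*

*Proof.* Map a state to a new one by

$$r=\operatorname{dg}^\circ Y,\qquad d'=d+\tfrac12r,\qquad B=\Sigma-t-C+\tfrac12J^T\hat rJ,\qquad C'=(B+t')_-,\tag{11}$$

where $t'$ is fixed by $\operatorname{tr}C'=1$. A fixed point solves (7).

We differentiate this map at a regular state. Write $\mathsf a=|\dot d|$, $\mathsf b=\|\dot C\|_2$ and $\mathsf c=|\dot t|/\theta$. Define the source terms

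$$\mathsf s_1=\|G^{1/2}\Psi Y^{1/2}\|_2+|\operatorname{dg}(AY)|,\qquad \mathsf s=\mathsf s_1+\|\Phi^T\Psi\Phi\|_2.$$

Since $\langle x,\mathcal Kx\rangle=\|G^{1/2}\hat xY^{1/2}\|_2^2$, the Cauchy–Schwarz inequality gives $|\operatorname{dg}^\circ(GFY)|\prec\|G^{1/2}FY^{1/2}\|_2$ for every $F$. Hence, by (8),

$$\begin{aligned}\dot r&=\mathcal B\dot C-2\mathcal K\dot d-2\dot t\,y+O_\prec(\mathsf s_1),\qquad y=\operatorname{dg}^\circ(GY),\quad |y|\prec\theta^{-1/2},\\ \dot B&=\mathcal B^*\dot d+\dot t\,U^TU+\Phi^T\Psi\Phi-\dot C+\tfrac12\mathcal B_0^*\dot r.\end{aligned}\tag{12}$$

The matrix $C'$ is the Euclidean projection of $-B$ on $\{C\ge0,\ \operatorname{tr}C=1\}$, so $\mathsf b'\le\|\dot B^\circ\|_2$. The number $t'$ is the maximum of $-(1+\operatorname{tr}PB)/\operatorname{tr}P$ over nonzero projections $P$. A maximizer has rank at least $1/\|C'\|$, so

$$|\dot t'|\le|\operatorname{tr}\dot B|/L+\|C'\|^{1/2}\|\dot B^\circ\|_2.$$

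By Lemma 2(c,d), the leading terms in $\dot d$ and $\dot C$ cancel in $\dot B^\circ$. We obtain

$$\mathsf b'\prec\mathsf s+\frac{\mathsf a+\mathsf b+\mathsf c}M,\qquad \mathsf a'\prec\mathsf s+\mathsf b+\frac{\mathsf a+\mathsf c}M,\qquad \mathsf c'\prec\mathsf s+\mathsf a+\mathsf b+\frac{\mathsf c}M.\tag{13}$$

The last bound requires $\|C'\|\prec\theta^2$, which is checked below.

Now let $\dot q=0$. Then $\mathsf s\prec\theta\|A\|_2$, because $\|\hat d\|+\|Y\|_r\prec\theta$ and $\|G\|\|Y\|\prec1$. For $A=A^{bc}$, the matrix $\Psi$ consists of four terms like $\hat de_be_c^T$ or its transpose. Lemma 2(a) gives $\|G^{1/2}\hat de_b\|\prec\theta$ and $\|\Phi^T\hat de_b\|\prec\theta^2$. Also $|\operatorname{dg}(e_be_c^TY)|\prec\|Y\|$. So $\mathsf s\prec\theta^2$ in this case.

It follows that $d'$ has the properties required of a regular state. Since

$$B=q_<-C+J^T\hat d'J-J^T\hat dG\hat dJ,$$

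Lemma 2(a) gives $\|B-q_<\|\prec\theta^2$. Weyl's inequality and (4) then give $|t'|+\|C'\|\prec\theta^2$. Thus the map preserves regularity.

With $\mathsf s=0$, equation (13) says that the derivative of the map is $O_\prec(M^{-1/3})$ in the norm $\mathsf b+M^{-1/3}\mathsf a+M^{-2/3}\mathsf c$. Start from $(0,0,I/L)$ and iterate a number of times that depends only on $\kappa$. Every point on a segment between successive iterates is regular. The quantities that we estimated have polynomial Lipschitz constants in the state. A union bound therefore extends the estimates to $n^{-K}$ neighborhoods of these segments, with $K$ absolute.

After enough steps, the map contracts the ball of radius $n^{-K}$ about the last iterate by a factor $1/2$, and it moves the center by less than a quarter of the radius. So the ball contains a fixed point. There (13) holds with primed and unprimed quantities equal, which gives

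$$\mathsf a+\mathsf b+\mathsf c\prec\mathsf s.\tag{14}$$

It remains to define the state everywhere. Allow any symmetric matrix $Q$ in place of $q_<$. Let $\mathcal G$ be the set of $(O,Q,q_>)$ with $\|Q\|,\|q_>\|\le5$ where the two properties of the ball hold. On $\mathcal G$ the fixed point has polynomial local Lipschitz constants. Interpolate between the initial state and the fixed point with weight $\min(1,n^{K'}\operatorname{dist}(\cdot,\mathcal G^c))$. For large $K'=K'(\kappa)$ this weight is locally equal to one with overwhelming probability. The resulting state is tame and symmetric, and by (14) it is regular. ∎

From now on we use this state. The construction is covariant under $(O,Q)\mapsto(OR,R^TQR)$ for $R\in SO(L)$. Also $\|\dot Z\|_2\prec_M\theta\|A\|_2$ when only $O$ varies.

### C. Response to a Change in the Couplings

Let $z_\mu$ and $\psi_\mu$ be the eigenvalues and eigenvectors of $Z$. Let $\Omega$ multiply the $(\mu,\nu)$ entry in this basis by $\omega(z_\mu,z_\nu)$, where

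$$\omega(x,y)=\frac{x_-+y_-}{|x|+|y|},\qquad \omega(0,0)=0.$$

Then $\dot C=-\Omega\dot Z$ almost everywhere on the event that (7) holds. A kernel of $Z$ causes no trouble. A Lipschitz eigenvalue has derivative zero almost everywhere on its zero set, so the kernel block of $\dot Z$ vanishes there.

Define the self-adjoint operator

$$\mathcal NE=\big(\tfrac12\mathcal B^*\mathcal K^{-1}\mathcal BE^\circ\big)^\circ-E^\circ.$$

Lemma 2 gives $\|\mathcal N\|\prec1/M$. Now vary $q$ with $O$ fixed, and solve $\dot r=0$ for $\dot d$ in (12). Using (14), we find

$$\dot Z=\dot q_<-\mathcal N\Omega\dot Z+\alpha I+\dot t\,W+O_\prec(\mathsf s_>).\tag{15}$$

Here $\alpha=\dot t+\operatorname{tr}(\mathcal B^*\dot d)/L$ and $|\alpha|+|\dot t|\prec\theta\mathsf s$. The matrix $W=U^TU-(\mathcal B^*\mathcal K^{-1}y)^\circ$ obeys $\|W\|_2\prec\theta^{-1/2}$. The last term involves only the upper sector:

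$$\mathsf s_>=\|G^{1/2}\dot q_>UC^{1/2}\|_2+\|U^T\dot q_>U\|_2.$$

In particular the derivative $T=\partial Z/\partial Q$ has the form

$$T=T_0+T_1,\qquad T_0=(1+\mathcal N\Omega)^{-1}=1-\mathcal N(1+\Omega\mathcal N)^{-1}\Omega,\tag{16}$$

where $T_1$ has rank at most two and $\|T_1\|\prec_M1$.

The bound $\|\mathcal N\|\prec1/M$ is too weak to count levels. Appendix B proves what we need.

**Lemma 4.** *(a) For each deterministic $E$, $\|\mathcal NE\|_2\prec_M\sqrt\theta\,\|E\|_2$.*

*(b) There are self-adjoint operators $\mathcal R_1,\mathcal R_2$, with entries $O_M(n^{-1/2})$ in the basis $E_{ab}$, such that the following holds simultaneously for all orthonormal bases $(\psi_\mu)$. For $\mu\ne\nu$ and $E=(\psi_\mu\psi_\nu^T+\psi_\nu\psi_\mu^T)/\sqrt2$,*

$$|\langle E,\mathcal NE\rangle|+\|\mathcal NE\|_2^2\prec_M\theta+|\chi_{\mu\nu}|+\sum_a\psi_\mu(a)^2\psi_\nu(a)^2+\sum_{l=1,2}|\langle E,\mathcal R_lE\rangle|,$$

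*for numbers $\chi_{\mu\nu}$ with $\sum_\nu\chi_{\mu\nu}^2\prec_M\theta$.*

### D. Position of the Last Occupied Level

Put $Z_0=q_<-\zeta$ and $\eta_*=M^K\theta^3$, with $K$ a large absolute constant. Let $w=|Z|+\eta_*$ and $w_0=|Z_0|+\eta_*$. Let $P$ and $P_0$ be the negative spectral projections of $Z$ and $Z_0$. By (4), $\operatorname{tr}w_0^{-1}\prec M\theta^{-4}$.

**Lemma 5.**

*(a) $\|Z-Z_0\|\prec_M\theta^{5/2}$.*

*(b) $\|w_0^{1/2}[(Z-i\eta)^{-1}-(Z_0-i\eta)^{-1}]w_0^{1/2}\|\prec M^{-2}$ for $\eta\ge\eta_*$.*

*(c) As quadratic forms, $w^{-1}\prec w_0^{-1}$, and hence $w_0\prec w$.*

*(d) $\|(P-P_0)e_a\|_2^2\prec\eta_*/(w_0)_{aa}$.*

*Proof.* We first work with $\zeta'=L^{-1}\operatorname{tr}(q_<-\mathbb EZ)$ in place of $\zeta$. Write $z_a^0=q_a-\zeta'$ and $\Upsilon=Z-Z_0$. By symmetry $\mathbb E\Upsilon$ is diagonal.

For $A=A^{ab}$ in the lower sector, covariance gives $\dot Z=T(Aq_<-q_<A)+ZA-AZ$. Invariance of Haar measure gives $\mathbb E\dot Z=0$. Take the $(a,b)$ entry and average over $b$:

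$$\mathbb E\Upsilon_{aa}=\frac1L\sum_{b\ne a}(q_a-q_b)\,\mathbb E\langle E_{ab},(T-1)E_{ab}\rangle.\tag{17}$$

This holds for almost every $q$. That is enough, since the left side is continuous in $q$.

Here $|q_a-q_b|\lesssim\sigma$. The operator $T_1$ has trace norm $O_M(1)$, so it contributes $O_M(\sigma/L)$. Lemma 4(a) and (10) now give $\|\Upsilon\|\prec_M\theta^{5/2}$. Since $\operatorname{tr}Z_-=1$, this also gives $\zeta'=(1+o(1))\zeta$.

We use (17) a second time. The function $\omega$ is homogeneous of degree zero and Lipschitz on the unit circle. Expanding $e_a$ and $e_b$ in the basis $\psi_\mu$ gives

$$\|\Omega E_{ab}-\omega(z_a^0,z_b^0)E_{ab}\|_2\lesssim\frac{\|\Upsilon\|}{|z_a^0|+|z_b^0|}\le\frac{\|\Upsilon\|}{|q_a-q_b|}.$$

Insert this in (16). The error contributes $O_M(\sqrt\theta\,\theta^{5/2})$ to (17). The remaining part is $O_M(\sigma\theta)$, by Lemma 4(b) in the standard basis. Thus $\mathbb E\Upsilon_{aa}=O_M(\theta^3)$.

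For $K$ large, (10) therefore gives

$$\|w_0^{-1/2}\Upsilon w_0^{-1/2}\|\prec M^{-2},\qquad \|w_0^{-1/2}\Upsilon e_a\|_2^2\prec\eta_*.$$

A Neumann series proves (b). By (b), $(Z^2+\eta^2)^{-1}\lesssim\eta^{-1}w_0^{-1}$ for $\eta\ge\eta_*$. Insert this for $\eta\le1$ in $w^{-1}\asymp\int_{\eta_*}^\infty(Z^2+\eta^2)^{-1}d\eta$. This proves (c).

For (d) we may assume that $|z_a^0|\ge\eta_*$. We have $(z_\mu-z_a^0)\psi_\mu(a)=\psi_\mu^T\Upsilon e_a$. Summing over the $z_\mu$ on the other side of zero from $z_a^0$ gives

$$\|(P-P_0)e_a\|_2^2\le\|w^{-1/2}\Upsilon e_a\|_2^2/|z_a^0|,$$

and (d) follows from (c). Summing (d) over $a$ gives $\|P-P_0\|_2^2\prec_M\theta^{-1}$.

Finally we locate $\zeta'$. By convexity, $\operatorname{tr}Z_--\operatorname{tr}(Z_0)_-$ lies between $-\operatorname{tr}P_0\Upsilon$ and $-\operatorname{tr}P\Upsilon$. Both are $O_M(\theta)$, since $\Upsilon_{aa}\prec_M\theta^3$ and $\|\Upsilon\|_2\prec_M\theta^{3/2}$. By (4),

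$$\operatorname{tr}(Z_0)_-=\frac{4n}{15\pi}\zeta'^{5/2}+O(\theta).$$

Hence $\zeta'=\zeta+O_M(\theta^3)$. The bounds on $\Upsilon$ and $\mathbb E\Upsilon$ therefore hold with $\zeta$ itself, and (b)–(d) follow again after increasing $K$. ∎

For two projections, $|\operatorname{tr}P-\operatorname{tr}P_0|\le\|P-P_0\|_2^2$. Also $\operatorname{tr}P_0=k_*+O(\theta^{-1})$ by (4). So $k=k_*+O_M(n^{1/5})$. Since $\kappa$ is arbitrary, this proves part (b) of the Theorem.

## V. Level Repulsion

Lemma 5 compares $Z$ with $Z_0$ only on scales containing $n^{1/5}$ levels or more. On smaller scales we use the repulsion of the levels of $Z$ itself. For $\theta^4\le\eta\le\eta_*$ put

$$R=\theta^4(Z-i\eta)^{-1},\qquad s(\eta)=\operatorname{tr}R,\qquad \varepsilon=\theta^4/\eta.$$

A subscript $*$ denotes the value at $\eta_*$. Note that $\theta\prec_M\varepsilon$.

**Lemma 6.** *Uniformly in this range, $\operatorname{tr}|R|\prec_M1$ and $s(\eta)-s_*\prec_M\varepsilon$.*

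*Proof.* Suppose that $\operatorname{tr}|R|\prec\Theta$ throughout the range, for some deterministic $\Theta\ge1$. This is true for $\Theta=n$. Then $\|R\|\le\varepsilon$ and $\|R\|_2^2\prec\Theta\varepsilon$.

*The loop equation.* We now average over the eigenvalues too. Write $H+2=O(Q\oplus q_>)O^T$, with $Q$ rotation invariant and independent of $O$. Restrict to $q_>$ obeying (4). Given $O$ and $q_>$, the GOE eigenvalue density shows that $Q$ has density proportional to $e^{-\operatorname{tr}V(Q)}$ on $\{Q<q_{L+1}\}$, where

$$V(x)=\frac n4(x-2)^2-\sum_{c>L}\log(q_c-x).$$

By covariance, the earlier estimates apply in the eigenbasis of $Q$.

Let $h(x)=(q_{L+1}-x)/\sigma$, and write $h=h(Q)$. Put $g=R-R_*$, and take the vector field $F=\theta^4(hg+gh)$. The factor $h$ cancels the singularity of $V'$. The density vanishes on the boundary, so for Lipschitz $\varphi$ of polynomial growth

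$$\mathbb E[\mathcal D\varphi]=\mathbb E[\partial_F\varphi],\qquad \mathcal D=\operatorname{tr}V'(Q)F-\operatorname{div}F=\operatorname{tr}\beta(Q)g+\operatorname{Tr}\mathcal H\mathcal CT.\tag{18}$$

Here $\beta=\theta^4(2hV'+(L+1)/\sigma)$, $\mathcal HE=hE+Eh$ and $\mathcal CE=RER-R_*ER_*$. The trace $\operatorname{Tr}$ is over symmetric matrices.

*The main terms.* By (5), $V'(\zeta)=O(n\sqrt\sigma)$. For $a\le L<c$ we have $h(q_a)/(q_c-q_a)\lesssim1/q_c$. Using (5) again,

$$\beta(\zeta)\prec_M1,\qquad |\beta(q_a)-\beta(\zeta)|+|h(q_a)-h(\zeta)|\prec_M\theta^{-2}(w_0)_{aa}.$$

Also $|g|\lesssim\eta_*w^{-1}|R|$. By Lemma 5(c), replacing $Q$ with $\zeta$ in $\operatorname{tr}\beta(Q)g$ or in $\operatorname{tr}h(Q)g$ costs $O_M(\theta\Theta)$. Next,

$$\operatorname{Tr}\mathcal H\mathcal C=\operatorname{tr}(hg)\,s+\operatorname{tr}(hR_*)(s-s_*)+\operatorname{tr}h(R^2-R_*^2).$$

Define

$$\mathsf P=(s-s_*)\,u,\qquad u=h(\zeta)s+\operatorname{tr}hR_*+\beta(\zeta).$$

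We claim that

$$\mathcal D=\mathsf P+O_M(\Theta\varepsilon+\Theta^2\theta).\tag{19}$$

The calculation above proves this with $T$ replaced by $1$.

*The correction from $T-1$.* The operator $T_1$ contributes $O_M(\varepsilon^2)$. For $T_0$, compute $\operatorname{Tr}\mathcal C(T_0-1)\mathcal H$ in the eigenbasis of $Z$. There $\mathcal C$ is diagonal, with entries

$$|c_{\mu\nu}|\le|g_\mu||R_\nu|+|R_\mu||g_\nu|\lesssim|R_\mu||R_\nu|.$$

The terms $\mu=\nu$ contribute $O_\prec(\Theta\varepsilon)$. For $\mu\ne\nu$, let $E$ be as in Lemma 4(b). It is an eigenvector of $\Omega$. By Lemma 5(a), $\mathcal HE$ is a bounded multiple of $E$ plus $O_M(\sqrt\theta)$. So (16) gives

$$|\langle E,(T_0-1)\mathcal HE\rangle|\prec_M\theta+|\langle E,\mathcal NE\rangle|+\|\mathcal NE\|_2^2.$$

Sum the bound of Lemma 4(b) against $|c_{\mu\nu}|$. Up to factors $O_M(1)$, its first three terms give $\theta\Theta^2$, $\Theta\sqrt{\theta\Theta\varepsilon}$ and $\Theta\varepsilon$.

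For the fourth term let $\mathcal WE=w^{-1/2}Ew^{-1/2}$. Lemma 5(c) bounds the Hilbert–Schmidt norm of $\mathcal W\mathcal R_l\mathcal W$ by

$$O_M\big(n^{-1/2}(\operatorname{tr}w_0^{-1})^2\big)=O_M(\theta^{-11/2}).$$

We also have $\|gw\|_2^2\prec_M\theta^6\Theta\varepsilon$ and $\|Rw\|_2^2\prec_M\theta^6(1+\Theta\varepsilon)$. The Cauchy–Schwarz inequality gives

$$\sum_{\mu\ne\nu}|c_{\mu\nu}|\,|\langle E,\mathcal R_lE\rangle|\prec_M\sqrt{\theta\,\Theta\varepsilon(1+\Theta\varepsilon)}\lesssim\theta+\Theta\varepsilon.$$

This proves (19).

*Solving the equation.* We have $\|TF\|_2\prec_M\theta^4\sqrt{\Theta\varepsilon}$. Hence the derivatives of $s$, $s_*$ and $\operatorname{tr}hR_*$ along $F$ are $O_M(\Theta\varepsilon^2)$, and $\partial_F\mathsf P\prec_M\Theta^2\varepsilon^2$. Take $\varphi=\mathsf P^{p-1}\bar{\mathsf P}^p$ in (18). Then

$$\mathbb E|\mathsf P|^{2p}\le\mathbb E|\mathsf P-\mathcal D||\mathsf P|^{2p-1}+p\,\mathbb E\big(|\partial_F\mathsf P|+|\partial_F\bar{\mathsf P}|\big)|\mathsf P|^{2p-2}.$$

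All terms are polynomially bounded in $n$ and $\|Q\|$, so exceptional events are negligible. Hölder's inequality, with $p$ arbitrary, gives $\mathsf P\prec_M\Theta\varepsilon+\Theta^2\theta$.

The matrix $h$ is positive and bounded, and $h(\zeta)\asymp1$. By (4), of order $\eta_*/\theta^4$ of the $q_a$ lie within $\eta_*$ of $\zeta$. Lemma 5(b) therefore gives $\operatorname{Im}\operatorname{tr}hR_*\gtrsim1$ and $\operatorname{Im}s_*\gtrsim1$. Since $\beta(\zeta)$ is real, $|u|\gtrsim1+\operatorname{Im}s$. Thus

$$|s-s_*|\,(1+\operatorname{Im}s)\prec_M\Theta\varepsilon+\Theta^2\theta.\tag{20}$$

A union bound on a fine grid makes this simultaneous in $\eta$.

Lemma 5(c) gives $s_*\prec_M1$, so $\operatorname{Im}s\prec_M\sqrt\Theta+\sqrt\theta\,\Theta$. Moreover

$$\operatorname{tr}|R|\lesssim\int_\eta^{\eta_*}\operatorname{Im}s(\eta')\frac{d\eta'}{\eta'}+\theta^4\operatorname{tr}w^{-1}.$$

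We may therefore replace $\Theta$ by $M^{K_1}(\sqrt\Theta+\sqrt\theta\,\Theta)$, with $K_1$ absolute. Finitely many repetitions reach $\Theta=M^{2K_1+1}$. Then (20) proves the lemma. ∎

We can now bound the gap. Let $m=M^{K_2}$ and $\eta=m^2\theta^4$, and put

$$\rho(z)=\frac{3\theta^4\eta^2z}{(z^2+\eta^2)(z^2+4\eta^2)}.$$

Lemma 6 gives

$$\begin{aligned}\operatorname{tr}\rho(Z)&=\operatorname{Re}[s(\eta)-s(2\eta)]=O_M(m^{-2}),\\ \operatorname{tr}\rho(Z)Z/\eta&=\operatorname{Im}[2s(2\eta)-s(\eta)]=\operatorname{Im}s_*+O_M(m^{-2}).\end{aligned}$$

The levels with $|z|>m\eta$ contribute $O_M(m^{-2})$ to the first trace and $O_M(m^{-1})$ to the second. The powers of $M$ hidden here do not depend on $K_2$.

Suppose that no level lies in $(0,m\eta]$. Then each remaining level obeys $\rho(z)z/\eta\le-m\rho(z)$, and so $\operatorname{Im}s_*\prec_M1/m$. For large $K_2$ this contradicts $\operatorname{Im}s_*\gtrsim1$.

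Hence $\Sigma=Z_+$ has an eigenvalue in $(0,m^3\theta^4]$. The kernels of $S$ and $\Sigma$ have the same dimension, and $\Phi^T\Phi\ge1$. By the min-max principle $S$ has such an eigenvalue too. This proves part (c) of the Theorem.

## VI. Sample to Sample Fluctuations in k

Lemma 6 lets us replace the sharp count of levels by a smooth one. We use

$$\mathbf 1_{z<0}=\frac12-\frac1\pi\arctan\frac z{\eta_*}-\frac1\pi\int_{\theta^4}^{\eta_*}\operatorname{Re}\frac{d\eta}{z-i\eta}+O\Big(\frac{\theta^4}{|z-i\theta^4|}\Big).$$

Sum over the levels of $Z$, and replace $s(\eta)$ by $s_*$ in the integral. The result is

$$k=\operatorname{tr}f(Z)+O_M(1),\qquad f(z)=\frac12-\frac1\pi\arctan\frac z{\eta_*}-\frac1\pi\frac{\eta_*z}{z^2+\eta_*^2}.\tag{21}$$

Here $f'(z)=-\frac2\pi\eta_*^3(z^2+\eta_*^2)^{-2}$. Lemma 5(c) gives

$$\operatorname{tr}\big(|f'(Z)|\,w\big)/\eta_*\prec_M\theta^{-4},\qquad \|f'(Z)\|_2\prec_M\theta^{-7/2}.\tag{22}$$

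First vary the eigenvectors. Since $\|\dot Z\|_2\prec_M\theta\|A\|_2$, Lemma 1 gives, for each admissible $q$,

$$\operatorname{tr}f(Z)-\mathbb E_O\operatorname{tr}f(Z)\prec_M n^{-1/2}\,\theta\,\theta^{-7/2}=1.\tag{23}$$

Next vary the eigenvalues. Let $\dot q$ be a fixed diagonal matrix whose entries are bounded by the right side of (4). Then $\|\dot q_<\|_2$ and $\max_{c>L}|\dot q_c|q_c^{-1/2}$ are $O_M(\theta^3)$. Lemma 2(a,b) gives $\mathsf s_>\prec_M\theta^{7/2}$ and $\mathsf s\prec_M\theta^3$. So $\alpha$ and $\dot t$ are $O_M(\theta^4)$. With $F=\dot q_<+\alpha I$, equation (15) becomes

$$\dot Z=F-T_0\mathcal N\Omega F+O_M(\theta^{7/2}).\tag{24}$$

The matrix $F$ is diagonal. For $a\ge k_*/2$ we have $F_{aa}\prec_M\theta^4$. For $a<k_*/2$ we have $(w_0)_{aa}\gtrsim\theta^2$. Treat $P_0F$ and $(1-P_0)F$ separately, and use Lemma 5(d):

$$\|\Omega F-P_0F\|_2^2\lesssim\|(P-P_0)F\|_2^2\prec\sum_a\frac{F_{aa}^2\,\eta_*}{(w_0)_{aa}}\prec_M\theta^7.$$

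The matrix $P_0F$ is a combination of the deterministic matrices $P_0\dot q_<$ and $P_0$. Lemma 4(a) gives $\|\mathcal N(P_0F)\|_2\prec_M\theta^{7/2}$. Hence $\|\dot Z-F\|_2\prec_M\theta^{7/2}$.

The same two cases for $a$ show that $|F|\prec_M\theta^4w_0/\eta_*$. By Lemma 5(c) and (22),

$$\operatorname{tr}f'(Z)\dot Z\prec_M1.$$

This bounds the derivative of the Lipschitz function $q\mapsto\mathbb E_O\operatorname{tr}f(Z)$ almost everywhere in the box (4). So that function differs from its value at $q=\gamma$ by $O_M(1)$ throughout the box.

Together with (21) and (23), this shows that $k$ is within $O_M(1)$ of a deterministic number. Since $k\le n$, we may take that number to be $\mathbb Ek$. As $\kappa$ can be arbitrarily small, part (a) of the Theorem follows. ∎

## VII. Conclusion

The occupation numbers of the ground state and the low excitation energies fit together into the spectrum of a single matrix $Z$. Its levels repel across zero. This makes $k$ rigid and closes the gap.

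We have located the mean of $k$ only to within $n^{1/5+\epsilon}$, which is much less precise than the bound on its fluctuations. The analogy with eigenvalue counts suggests that $\mathbb Ek=k_*+O(1)$ and that $k$ is asymptotically Gaussian, with variance of order $\log n$. We have not proved either statement. The proof uses the rotation invariance and the explicit density of the GOE, and it does not cover non-Gaussian couplings.

## Appendix A: Estimates on the Upper Sector

We prove Lemma 2. In each step the mean is found from symmetry, and the fluctuation from Lemma 1.

**The multipliers.** By symmetry $\mathbb Ed_i=0$, so $d_i\prec\theta$. For a regular state $\mathbb E\hat d$ is diagonal and traceless. Differentiating $\hat d_{ac}$ along $A^{ac}$ gives

$$\mathbb E(\hat d_{aa}-\hat d_{cc})=-\mathbb E\sum_i\dot d_iO_{ia}O_{ic}\prec\theta^2.$$

So $\|\mathbb E\hat d\|\prec\theta^2$. A perturbation changes only the lower diagonal block of $\mathbb E\hat d$. Apply (10) with $F_1,F_2$ among $G_0^{1/2}$, $J$ and $e_b$. This proves (a). It also gives $\hat d_{cc}\prec\theta^2$ for $c>L$, and $\|U\|\prec1/M$.

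**Rows and entries.** Let $F$ be $\Phi$ or $\sigma G$. Then $\|F\|\lesssim1$, $\|F\|_2\lesssim\sqrt L$ and $\dot F=-G\dot SF$. Also $\|Go_i\|_2^2\le\|G\|G_{ii}\prec1/\sigma$. The vector $F^To_i$ has mean zero, and (9) gives

$$\sqrt n\,v(F^To_i)\prec\sqrt L+\theta\|Go_i\|_2\|F\|_r\prec\sqrt L+\|F\|_r/M.$$

Iterating Lemma 1 gives $\|F\|_r\prec\sqrt L$. In particular $\|Go_i\|_2^2\prec1/\theta$. The matrix $U$ has mean zero and $\dot U=-G\dot S\Phi$, so in the same way

$$\|U\|\prec\theta\sigma^{-1}\sqrt{L/n}\lesssim\sqrt\theta,\qquad \|U\|_r\prec\sqrt{\theta L}.$$

For the entries of $G$,

$$v(G_{ij})^2\prec\frac1{n\theta}+\theta^2\sum_lG_{il}^2G_{lj}^2.$$

If $i\ne j$, the mean is zero and the sum is $O_\prec(\theta^{-1}\max_{i\ne j}G_{ij}^2)$. Iteration gives $G_{ij}\prec\theta^2$. If $i=j$, we get $G_{ii}=n^{-1}\mathbb E\operatorname{tr}G+O_\prec(\theta)$.

With $D=\hat d+t$ we have $G=G_0-G_0DG_0+G_0DGDG_0$. Hence $\operatorname{tr}(G-G_0)\prec\theta^2\operatorname{tr}G_0^2\lesssim n\theta$, and (5) gives $G_{ii}=1+O_M(\theta)$.

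The matrix $\bar C=\mathbb EC$ is diagonal, and $\|C-\bar C\|\prec\theta\sqrt{L/n}$ by (10). So

$$(\operatorname{dg}Y)_i\prec1+L\|C-\bar C\|+\|C\|\|U\|_r^2\prec1.$$

Then $\|Y\|_r^2\le\|Y\|\max_i(\operatorname{dg}Y)_i\prec\theta^2$. This proves (b).

**Products of two rows.** Let $\ell(F,F')$ be the norm of the map $x\mapsto F^T\hat xF'$, from vectors of mean zero to matrices with norm $\|\cdot\|_2$. If $F$ and $F'$ are unchanged by permutations of the sites, this map has expectation zero.

By (9), applied to the map and to its adjoint, the rotation of $\hat x$ contributes to $v$ at most a constant times

$$\|F\|\|F'\|+n^{-1/2}\|F\|_r\|F'\|_r.\tag{A1}$$

For deterministic $F$ and $F'$ this is the only term. In particular $\|\mathcal B_0\|\prec1$.

If $\dot F=-G\dot S\tilde F$ with $\tilde F\in\{\Phi,\sigma G\}$, there is also the term $x\mapsto\theta\tilde F^T\Xi G\hat xF'$. Equation (9) bounds the variance of this map. For its adjoint put $B=\tilde FEF'^T$, and use

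$$\mathbb E|\operatorname{dg}(G\Xi B)|^2=n\sum_{ij}G_{ij}^2B_{ji}^2+\sum_i\|Go_i\|_2^2\|Bo_i\|_2^2\prec|\operatorname{dg}B|^2+\|B\|_2^2/\theta.$$

So the contribution of this term to $v$ is at most $O_\prec(1)$ times

$$\sqrt\theta\,\big[\ell(\sigma G,F')+\ell(\tilde F,F')+\|F'\|\big]+\theta\sup_{\|E\|_2=1}|\operatorname{tr}\tilde FEF'^T|.\tag{A2}$$

There is a symmetric term if $F'$ varies.

Let $\ell_*$ be the largest $\ell(F,F')$ with $F\in\{\Phi,\sigma G\}$ and $F'\in\{\Phi,\sigma G,(\sigma G_0)^{1/2}\}$. By (A1) and (A2), $\ell_*\prec\xi$ implies $\ell_*\prec M^3+\sqrt\theta\,\xi$. Hence $\ell_*\prec M^3$.

We apply the same two bounds twice more. For $F=U$ and $F'=(\sigma G_0)^{1/2}$, the trace in (A2) is $O(\|U\|_2)$. This gives

$$\ell(U,G_0^{1/2})\prec_M\theta^{-1/2}.\tag{A3}$$

For $(\mathcal B^*-\mathcal B_0^*)x=U^T\hat x\Phi+J^T\hat xU$, test only against traceless symmetric $E$. The trace in (A2) is then $\operatorname{tr}UEU^T\prec\theta\sqrt L$. So $\mathcal B-\mathcal B_0=O_M(\sqrt\theta)$ on traceless matrices.

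**The trace direction.** The vector $(\mathcal B-\mathcal B_0)(I/L)+2d$ has expectation zero. Put $Y_1=\Phi\Phi^T/L$, and let $\mathcal K_1$ have entries $nG_{ij}(Y_1)_{ij}$. Up to a constant vector, the variation is

$$2\operatorname{dg}\big(A(Y_1-JJ^T/L)\big)-2\operatorname{dg}(G\Psi Y_1)-2(\mathcal K_1-1)(\dot d+\dot t).$$

By (9), the first two terms have mean square $O_\prec(\theta^3)$. The row and entry bounds give $(\mathcal K_1)_{ii}=1+O_M(\sqrt\theta)$ and $\sum_{i\ne j}(\mathcal K_1)_{ij}^2\prec n^2\theta^4/L\le n\theta$. So the third term has mean square $O_M(\theta^3)$. The vector is therefore $O_M(\theta^{3/2})$, which completes the formula for $\mathcal B$.

**The operator $\mathcal B_0^*\mathcal B_0$.** On traceless matrices its expectation is $2n/(n+2)$. Its variation is $\dot{\mathcal B}_0^*\mathcal B_0$ plus the adjoint. For a unit $E$ and $x=\mathcal B_0E$,

$$\mathbb E\|J^T\hat x\Gamma J\|_2^2\prec L^2/n.$$

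For the adjoint, the vector $y=\operatorname{dg}(\Gamma JEJ^T)$ has independent coordinates of total variance $n$. So $\mathbb E\|J^T\hat yJ\|_2^2\le n\max_i\|J^To_i\|_2^4\prec L^2/n$. Since $L^2/n\prec_M\theta$, this proves (c).

**The operator $\mathcal K$.** In $\langle x,\mathcal Kx\rangle=\|G^{1/2}\hat x\Phi C^{1/2}\|_2^2$ we make three replacements. Replacing $G$ by $G_0$ costs a factor $1+O_\prec(1/M)$. Replacing $\Phi$ by $J$ changes the norm by $O_M(\sqrt\theta)|x|$, by (A3). Replacing $C$ by $\bar C$ costs $O_M(\sqrt\theta)|x|^2$, since $\ell(G_0^{1/2},J)^2\prec L$ by (A1).

We are left with $\mathcal K_0x=\operatorname{dg}(G_0\hat xY_0)$, where $Y_0=J\bar CJ^T$. Its expectation commutes with permutations, annihilates constants, and has trace $\frac n{n+2}\operatorname{tr}G_0$. So the expectation is $1+O(M\theta)$ on vectors of mean zero. By (9) and (A1),

$$v(\mathcal K_0)\lesssim\ell(G_0,Y_0)+n^{-1/2}\|G_0\|_r\|Y_0\|_r\prec M^{-2}+\sqrt\theta.$$

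This proves (d). ∎

## Appendix B: Corrections to the Response

We prove Lemma 4. Write $\Delta=\mathcal K-1$.

**A fixed direction.** Let $x=\mathcal B_0E$, with $E$ deterministic, traceless and of norm at most one. Let $r(u)$ be the value of $\operatorname{dg}^\circ Y$ in the perturbed state. Then $r'(0)=-2\theta\mathcal Kx$.

By Lemma 2(a), $r(u)$ and its variation in $O$ are analytic and polynomially bounded for complex $|u|\le\sqrt M$. Lagrange interpolation at $u=0,1/p,\dots,1$ therefore expresses the $u$ derivative at zero as a fixed linear combination of these values. The error is $n^{O(1)}M^{-p/2}$, which is negligible for large $p=p(\kappa)$.

For real $|u|\le1$, Lemma 2(c) gives $r(u)=\mathcal B_0C-2d-2u\theta x+O_M(\theta^{3/2})$. Interpolation yields

$$|\Delta x|\prec_M\sqrt\theta.\tag{B1}$$

Next apply (12) to $r(u)$, holding the vector $x$ fixed while $O$ varies. The source is still $\mathsf s_1\prec\theta\|A\|_2$. For $A=A^{bc}$ with $b\le L$, only the term $e_ce_b^T\hat d$ of $\Psi$ needs a new bound. It contributes $O_\prec(\theta^2(G_0)_{cc}^{1/2})$. Interpolation yields

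$$|\dot{\mathcal K}x|\prec\|A\|_2\ \text{ in general},\qquad |\dot{\mathcal K}x|\prec\theta\big(1+(G_0)_{cc}^{1/2}\big)\ \text{ for }A=A^{bc},\ b\le L.\tag{B2}$$

**The average of $\Delta$.** Put $x_{ac}(i)=\sqrt2\,nO_{ia}O_{ic}$. For distinct $a,b\le L$ we have $x_{ab}=\mathcal B_0E_{ab}$. For $c\ne a,b$, differentiate $\langle x_{ab},\mathcal Kx_{ac}\rangle$ along $A^{bc}$ and take expectations. By (B2),

$$\mathbb E\langle x_{ab},\mathcal Kx_{ab}\rangle=\mathbb E\langle x_{ac},\mathcal Kx_{ac}\rangle+O_\prec\big(\theta(1+(G_0)_{cc}^{1/2})\big).$$

Average over $c$. The error becomes $O_\prec(\theta)$. Completeness of the columns of $O$ gives

$$\frac1n\sum_{c=1}^n\operatorname{tr}(\hat x_{ac}G\hat x_{ac}Y)=2\sum_iO_{ia}^2\,G_{ii}\,(\operatorname{dg}Y)_i=2+O_M(\theta).$$

Here we used Lemma 2(b) and $(\operatorname{dg}Y)_i=\operatorname{tr}Y=1+O_\prec(\theta)$. The term $c=a$ is $O_\prec(1/(n\sigma))$. Since $\mathbb E|x_{ab}|^2=2+O(1/n)$, we conclude that

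$$\mathbb E\langle x_{ab},\Delta x_{ab}\rangle\prec_M\theta.\tag{B3}$$

**The operators $\mathcal R_l$.** For $l=1,2$ let $\mathcal N_lE=(\mathcal B_0^*\Delta^l\mathcal B_0E^\circ)^\circ$ and $\mathcal R_l=\mathcal N_l-\mathbb E\mathcal N_l$. By (B2), each entry of $\mathcal N_l$ has variation $O_\prec(\|A\|_2)$. So the entries of $\mathcal R_l$ are $O_\prec(n^{-1/2})$.

By the sign symmetry, $\mathbb E\mathcal N_l$ preserves the diagonal matrices, and each $E_{ab}$ with $a\ne b$ is an eigenvector. Its eigenvalue is $O_M(\theta)$, by (B3) for $l=1$ and by (B1) for $l=2$. Also $\|\mathbb E\mathcal N_l\|\prec1$. Hence, for $E$ as in Lemma 4(b),

$$|\langle E,\mathcal N_lE\rangle|\prec_M\theta+\sum_a\psi_\mu(a)^2\psi_\nu(a)^2+|\langle E,\mathcal R_lE\rangle|.\tag{B4}$$

**Completion of the proof.** Use $\mathcal K^{-1}=1-\Delta+\Delta\mathcal K^{-1}\Delta$ and Lemma 2(c). Simultaneously for all traceless $E$ of norm one,

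$$\begin{aligned}\|\mathcal NE\|_2^2&\prec_M\theta+\langle E,\mathcal N_2E\rangle,\\ \langle E,\mathcal NE\rangle&=\tfrac12|\mathcal BE|^2-1-\tfrac12\langle E,\mathcal N_1E\rangle+O_M\big(\theta+\langle E,\mathcal N_2E\rangle\big).\end{aligned}\tag{B5}$$

The first line and (B1) prove part (a).

For part (b), put $y_\mu=\operatorname{dg}(\Phi\psi_\mu\psi_\mu^T\Phi^T)$ and $p_\mu=\psi_\mu\psi_\mu^T-I/L$. We have the exact identity

$$\tfrac12|\operatorname{dg}(\Phi E\Phi^T)|^2=\langle y_\mu,y_\nu\rangle.$$

Now $\Phi^T\Phi=1+O_\prec(\theta)$ and $|\mathcal B(I/L)|\prec\theta$. So

$$\tfrac12|\mathcal BE|^2-1=\chi_{\mu\nu}+O_\prec(\theta),\qquad \chi_{\mu\nu}=\langle(\mathcal B^*\mathcal Bp_\mu)^\circ-2p_\mu,\ \psi_\nu\psi_\nu^T\rangle.$$

The matrices $\psi_\nu\psi_\nu^T$ are orthonormal. Bessel's inequality and Lemma 2(c) give $\sum_\nu\chi_{\mu\nu}^2\prec_M\theta$. Combining this with (B4) and (B5) proves part (b). ∎
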